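# A Short Proof of the Error Bounds for Multichannel Deep Convolutional Neural Networks with Downsampling

Claude

*Autonomous unpublished manuscript*

Liu and Hou proved that downsampled convolutional networks with four channels, width $d$ and depth $L$ approximate functions from $H^r(\mathbb R^d)$, for integers $r>2+d/2$, at the uniform rate $(\ln L)^{1/2}L^{-1/2-1/d}$ with a universal constant. Their proof combines a long layer-by-layer construction with a theorem of Klusowski and Barron, which rests on stratified sampling, symmetrization and Dudley's entropy integral. We replace both parts by short elementary arguments. The network is Horner's rule for the shift operator. The rate comes from rounding the parameters of ReLU units to a grid and applying Hoeffding's inequality to the rounding error. We obtain the full theorem with three channels, together with the companion theorem on ridge functions.

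## 1. Introduction

Convolutional networks are among the basic architectures of deep learning, and their approximation theory asks how much accuracy depth can buy when filters are short. Zhou obtained rates for single-channel networks [1, 2]. Liu and Hou [3] treated multichannel deep convolutional neural networks (MDCNNs), in which downsampling keeps the width bounded. This paper gives a simpler proof of their results. We begin by recalling the model.

Throughout, $d\ge2$ and $1\le K\le d-1$ are integers, and
$$L_0=\lceil d/K\rceil,\qquad Q=[-1,1]^d,\qquad \|f\|_\Omega=\sup_{x\in\Omega}|f(x)|.$$
The ReLU $\sigma(u)=\max\{u,0\}$ acts entrywise, and $\mathbf 1$ denotes a vector of ones.

**Definition 1 (convolution and downsampling).** For a filter $w\in\mathbb R^{K+1}$ and $v\in\mathbb R^{d'}$, the vector $w*v\in\mathbb R^{d'+K}$ has entries $(w*v)_i=\sum_j w_{i-j+1}v_j$, where entries out of range are zero. The downsampling operator $D_A$ keeps the entries whose indices lie in $A$.

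**Definition 2 (MDCNNs with downsampling).** A layer maps channels $v_i\in\mathbb R^{d'}$ to channels
$$v'_j=D_A\,\sigma\Big(\sum_i w_{j,i}*v_i-b_j\mathbf 1\Big), \tag{1}$$
with filters $w_{j,i}\in\mathbb R^{K+1}$, biases $b_j\in\mathbb R$ and an index set $A$. Its width is the cardinality of $A$. An MDCNN of depth $L$ applies $L$ layers to the single channel $x\in\mathbb R^d$. Its output $\mathcal N(x)$ is a linear combination of the entries of the last layer.

*Remark 3.* Vector biases are allowed in [3], but we do not need them. The number $\mathscr U$ of computation units is the total number of entries in the $L$ layers. In the number $\mathscr P$ of free parameters, a value shared by several filters, biases or output coefficients is counted once, as in the counts of [3]. Our sharing pattern does not depend on the target function, and we count even the fixed values $0$ and $\pm1$.

The contributions are the following.

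(i) We compute an inner product by a single two-channel recursion. This replaces the explicit filter tensors of [3] and saves a channel.

(ii) We prove the required shallow approximation rate directly, from one independent sample and a union bound. No approximation theorem is quoted.

(iii) We deduce both theorems of [3], including the universal constant and the bounds on $\mathscr U$ and $\mathscr P$.

Section 2 states the results and compares the proof with earlier work. Section 3 contains the proofs, and Section 4 concludes.

## 2. Main Results

### 2.1. Approximation of Ridge Functions

For $0<\alpha\le1$, let $K_\alpha$ be the class of functions $g:[-1,1]\to\mathbb R$ satisfying $|g(s)-g(t)|\le C_\alpha|s-t|^\alpha$. For $\xi\in\mathbb R^d$, put $Q_\xi=\{x\in Q:|\xi\cdot x|\le1\}$.

**Theorem 4.** *Let $\xi\in\mathbb R^d$, $g\in K_\alpha$ and $T\in\mathbb N_+$. There is an MDCNN with filter size $K+1$, at most two channels, width at most $d$ and depth $L=L_0+T+2$ such that*
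$$\|\mathcal N(x)-g(\xi\cdot x)\|_{Q_\xi}\le C_\alpha T^{-\alpha}. \tag{2}$$
*Moreover, $\mathscr U\le 3(L-L_0)+2(L_0-1)d$ and $\mathscr P\le3(L-L_0)+d$.*

*Remark 5.* Theorem 6 of [3] has three channels and the bound $2^{1+\alpha}C_\alpha T^{-\alpha}$. It is written on $Q$ for $\|\xi\|_2\le1$, but $Q_\xi$ is exactly the part of $Q$ on which $g(\xi\cdot x)$ is defined. This set contains the unit ball when $\|\xi\|_2\le1$, and equals $Q$ when $\|\xi\|_1\le1$. If $g$ satisfies the same Hölder condition on $[-\|\xi\|_1,\|\xi\|_1]$, rescaling gives the bound $C_\alpha(\|\xi\|_1/T)^\alpha$ on all of $Q$.

### 2.2. Approximation of Functions from Sobolev Space

For real-valued $G\in H^r(\mathbb R^d)$, write
$$G(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}\widehat G(\omega)\,d\omega,\qquad \|G\|=\big\|(1+|\omega|^2)^{r/2}\widehat G\big\|_{L^2}.$$
A factor $(2\pi)^{-d/2}$ or $(2\pi)^{-d}$ in the inversion formula would only enlarge $\|G\|$, so these normalizations are covered too. The main theorem is as follows.

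**Theorem 6.** *Let $r>2+d/2$ be an integer, $G\in H^r(\mathbb R^d)$, $\Omega\subset Q$ and $f=G|_\Omega$. For every $L\ge2(L_0+1)$, there is an MDCNN with filter size $K+1$, three channels, width $d$ and depth $L$ such that*
$$\|f-\mathcal N\|_\Omega\le C\|G\|\frac{(\ln L)^{1/2}}{L^{1/2+1/d}}, \tag{3}$$
*where $C$ is a universal constant. Moreover, $\mathscr U\le3Ld$ and $\mathscr P\le\frac{d+2}{L_0+1}L+5$.*

*Remark 7.* This contains Theorem 9 of [3], which assumes $L\ge3(L_0+1)$ and has four channels, $\mathscr U\le4Ld$ and the same bound on $\mathscr P$.

### 2.3. Comparison and Discussion

Like [1, 3], we approximate by a sum of ReLU units and then realize that sum as a convolutional network. Both steps become simpler.

For the first step, [3] quotes Theorem 2 of Klusowski and Barron [4]. Following Makovoz [5], their proof divides the parameter space into strata, allocates a sample size to each, and samples from the conditional distributions. It then controls the supremum by symmetrization and Dudley's entropy integral. The recent uniform bounds in [6] also use stratified sampling. Our Lemma 11 needs no conditional distributions, allocation, symmetrization or chaining. It omits the control of individual outer coefficients obtained in [4], which Theorem 6 does not require. Lemma 10 also leaves no affine term, so the separate stage that [3] builds for that term disappears.

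For the second step, [3] shifts a second copy of the input past a stationary partial sum and calculates the offsets in each layer. We shift the partial sum instead, so the second copy is unnecessary. The offsets are independent of $x$, and one bias cancels them without their being calculated.

Faster rates are known by harder methods. Yang, Feng and Zhou [7] obtain $L^{-1/2-3/(2d)}$ for integrals of ReLU units, with six channels and a constant depending on $d$. They use a theorem of Siegel [8] proved by geometric discrepancy theory. We claim no new rate.

The individual ideas have earlier sources. Fourier representations of the kind in Lemma 10 come from [9, 4], and the sampling method is Maurey's [10]. The splitting in Lemma 11 is a control variate. It is the piecewise constant case of the interpolation-and-sampling argument of Siegel and Xu [11] for spaces of type 2, used here in the uniform norm. Viewing filters as polynomials, and absorbing powers of $d$ into the Sobolev embedding constant, both appear in [1]. Channels that carry the input and collect a sum are standard; see [3, 7, 12, 13]. Our contribution is to combine these ideas with Horner's rule into a short, complete proof.

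## 3. Proofs of Main Results

Let $S(v_1,\dots,v_{d'})=(v_2,\dots,v_{d'},0)$ be the left shift. For $A=\{K+1,\dots,K+d'\}$, Definition 1 gives
$$D_A(w*v)=\sum_{k=0}^K w_{K+1-k}S^kv.$$
Hence every map
$$v'_j=\sigma\Big(\sum_i p_{j,i}(S)v_i+\beta_j\mathbf 1\Big),\qquad \deg p_{j,i}\le K, \tag{4}$$
is a width-preserving layer. Its filters list the coefficients of the polynomials $p_{j,i}$, and its biases are $-\beta_j$. In particular, a nonnegative channel can be copied unchanged. Choosing $A=\{K+1\}$ instead keeps only the first entry of each $v'_j$.

For $\theta=(a,b)\in\mathbb R^d\times\mathbb R$, we call $\phi_\theta(x)=\sigma(a\cdot x+b)$ a *ReLU unit*. Let $\Theta=\{\theta\in\mathbb R^{d+1}:\|\theta\|_\infty=1\}$.

The only probabilistic tool is Hoeffding's inequality [14]: if $Y_1,\dots,Y_n$ are independent copies of a random variable $Y$ with $|Y|\le B$, then for $\tau>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nY_i-\mathbb EY\Big|\ge\tau\Big)\le2e^{-n\tau^2/(2B^2)}. \tag{5}$$

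### 3.1. Auxiliary Lemmas

The first two lemmas build the network.

**Lemma 8.** *Let $\theta=(a,b)$ and $M\ge2\|a\|_1$. For either choice of input channel, $y_0=x$ or $y_0=x+\mathbf 1$, there is a block of $L_0$ layers with two channels of width $d$ with the following property. For all $x\in Q$, the first output channel is $x+\mathbf 1$, and the second has first entry $\phi_\theta(x)$. The block uses only the parameters $0,\pm1,-M,a_1,\dots,a_d$ and one further bias.*

*Proof.* Since $d\le KL_0$, cutting the list $a_1,\dots,a_d$ into groups of $K$ gives
$$p(t):=\sum_{i=1}^da_it^{i-1}=\sum_{j=1}^{L_0}t^{K(L_0-j)}p_j(t),\qquad \deg p_j<K.$$
In layer $j$, let the first channel be $y_j=x+\mathbf 1\ge0$. Let the second follow Horner's rule:
$$z_j=\sigma\big(S^Kz_{j-1}+p_j(S)y_{j-1}+\beta_j\mathbf 1\big),\qquad z_0=0. \tag{6}$$
These layers have the form (4). Take $\beta_j=M$ for $j<L_0$. Since $z_{j-1}\ge0$ and $\|p_j(S)y_{j-1}\|_\infty\le2\|a\|_1\le M$, the ReLU in (6) acts as the identity for $j<L_0$.

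Each $y_j-x$ is a constant vector. The argument of $\sigma$ in the last step is therefore $p(S)x+v+\beta_{L_0}\mathbf 1$, with $v$ independent of $x$. Its first entry is $a\cdot x+v_1+\beta_{L_0}$. Choose $\beta_{L_0}=b-v_1$. □

**Lemma 9.** *Let $F=\sum_{k=1}^mc_k\phi_{\theta_k}$ and $L\ge m(L_0+1)$. There is an MDCNN with three channels, width $d$, depth $L$ and $\mathscr P\le(d+2)m+5$ whose output equals $F$ on $Q$.*

*Proof.* Write $\theta_k=(a^{(k)},b^{(k)})$, and choose $M$ at least as large as every $2\|a^{(k)}\|_1$ and every $\|c_k\phi_{\theta_k}\|_Q$.

For $k=1,\dots,m$, apply the block of Lemma 8 for $\theta_k$ to the first channel, and call its outputs $y,z$. Alongside the block, copy a third channel $s\ge0$, initially zero. After the block, add the layer
$$(y,z,s)\longmapsto\big(y,\ \mathbf 1,\ \sigma(s+c_kz+M\mathbf 1)\big).$$
This increases the first entry of $s$ by exactly $c_k\phi_{\theta_k}(x)+M\ge0$.

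After $m(L_0+1)$ layers, copy all channels until depth $L$. The first entry of the third channel, minus $mM$ times that of the second, is $F(x)$. Each $k$ contributes $d+2$ parameters, and the remaining ones are $0,1,-1,-M,-mM$. □

The next two lemmas supply the sum $F$. Put
$$\kappa_d^2=\int_{\mathbb R^d}(1+|\omega|^2)^{-(d+1)/2}\,d\omega=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}, \tag{7}$$
which is the normalizing integral of the Poisson kernel.

**Lemma 10.** *For $G$ as in Theorem 6, there is a signed measure $\mu$ on $\Theta$ such that $G=\int_\Theta\phi_\theta\,d\mu(\theta)$ on $Q$ and $|\mu|(\Theta)\le25\,d\,\kappa_d\|G\|$.*

*Proof.* Since $r$ is an integer, $r-2\ge(d+1)/2$. The Cauchy–Schwarz inequality gives
$$\int(1+|\omega|^2)|\widehat G(\omega)|\,d\omega\le\kappa_d\|G\|. \tag{8}$$
Write $\widehat G=|\widehat G|e^{i\psi}$, choosing the phase $\psi(\omega)$ in $[\|\omega\|_1,\|\omega\|_1+2\pi)$. Put $R(\omega)=2\|\omega\|_1+2\pi$. Then
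$$G(x)=\int|\widehat G|\cos(\omega\cdot x+\psi)\,d\omega,\qquad 0\le\omega\cdot x+\psi\le R\quad(x\in Q).$$
For $0\le v\le R$, integration by parts gives $\cos v=1-\int_0^R\sigma(v-t)\cos t\,dt$. Since $\phi_{(0,1)}=1$, it follows that on $Q$,
$$G=\int|\widehat G(\omega)|\Big(\phi_{(0,1)}-\int_0^{R}\phi_{(\omega,\psi-t)}\cos t\,dt\Big)d\omega. \tag{9}$$
Here $\|(\omega,\psi-t)\|_\infty\le R$, and $\phi_\theta=\|\theta\|_\infty\,\phi_{\theta/\|\theta\|_\infty}$ for $\theta\ne0$. Thus (9) is an integral over $\Theta$ against a signed measure of total variation at most $\int(1+R^2)|\widehat G|\,d\omega$. Finally,
$$1+R^2\le1+4(d+\pi^2)(1+|\omega|^2)\le25d\,(1+|\omega|^2),$$
and (8) completes the proof. □

**Lemma 11.** *Let $H=\int_\Theta\phi_\theta\,d\mu(\theta)$ for a finite signed measure $\mu$, and let $n\in\mathbb N_+$. Some linear combination $F$ of $2n$ ReLU units satisfies*
$$\|H-F\|_Q\le17\,d^{3/2}\,|\mu|(\Theta)\,\frac{(\ln 2n)^{1/2}}{n^{1/2+1/d}}. \tag{10}$$

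*Proof.* We may assume that $|\mu|$ is a probability measure. Write $d\mu=\eta\,d|\mu|$ with $\eta=\pm1$.

*Rounding.* Let $q=\lfloor n^{1/d}/3\rfloor$. If $q\ge1$, divide each of the $2d+2$ faces of $\Theta$ into $q^d$ equal cubes, and let $\theta'$ be the center of the first cube, in a fixed order, that contains $\theta$. There are $(2d+2)q^d\le(3q)^d\le n$ centers, and $\|\theta-\theta'\|_\infty\le1/q$. If $q=0$, put $\theta'=0$. In both cases, $\theta'$ takes at most $n$ values and $\|\theta-\theta'\|_\infty\le6n^{-1/d}$. The signed rounding error $Y_\theta=\eta(\theta)(\phi_\theta-\phi_{\theta'})$ therefore satisfies
$$\|Y_\theta\|_Q\le6(d+1)n^{-1/d}\le B:=9d\,n^{-1/d}.$$
It is also $2d$-Lipschitz in $x$ for the norm $\|\cdot\|_\infty$.

*Sampling.* Draw $\theta_1,\dots,\theta_n$ independently from $|\mu|$, and set
$$F=\int_\Theta\phi_{\theta'}\,d\mu(\theta)+\frac1n\sum_{i=1}^nY_{\theta_i}. \tag{11}$$
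This is a combination of at most $n$ rounded units and the $n$ units $\phi_{\theta_i}$. Its error
$$F-H=\frac1n\sum_{i=1}^nY_{\theta_i}-\mathbb EY_{\theta_1}$$
is $4d$-Lipschitz.

Divide $Q$ into $n^d$ equal cubes, and let $\tau=B\sqrt{2d\ln(2n)/n}$. By (5), the probability that $|F-H|\ge\tau$ at one or more of their centers is at most $n^d\cdot2(2n)^{-d}<1$. Fix a sample for which this does not happen. Every point of $Q$ is within $1/n$ of a center, so
$$\|F-H\|_Q\le\tau+\frac{4d}{n}\le(9\sqrt2+4)\,d^{3/2}\frac{(\ln2n)^{1/2}}{n^{1/2+1/d}}.$$
The last step uses $1/2+1/d\le1$ and $d\ln2n\ge1$. Since $9\sqrt2+4<17$, this proves (10). □

### 3.2. Proofs of Main Theorems

*Proof of Theorem 4.* Let $h=2/T$, and let $g_T$ be the piecewise linear interpolant of $g$ at the points $-1+jh$, $0\le j\le T$. Then
$$g_T(t)=g(-1)+\sum_{j=0}^{T-1}c_j\,\sigma(t+1-jh),$$
where $c_0$ is the first slope and the other $c_j$ are the jumps in slope. At $t=-1+(j+\lambda)h$ with $0\le\lambda\le1$, concavity of $u\mapsto u^\alpha$ gives
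$$|g(t)-g_T(t)|\le C_\alpha h^\alpha\big[(1-\lambda)\lambda^\alpha+\lambda(1-\lambda)^\alpha\big]\le C_\alpha\big(2\lambda(1-\lambda)h\big)^\alpha\le C_\alpha T^{-\alpha}.$$
It remains to realize $g_T(\xi\cdot x)$ on $Q_\xi$.

Take $M=2\max\{\|\xi\|_1,|c_0|,\dots,|c_{T-1}|\}$. Apply Lemma 8 with $\theta=(\xi,1)$, keeping in its last layer only the entry $u=\sigma(\xi\cdot x+1)\in[0,2]$. Starting from $s=0$, append the width-one layers
$$(u,s)\longmapsto\big(\sigma(u-h),\ \sigma(s+c_ju+M)\big),\qquad j=0,\dots,T-1.$$
Since $\sigma(\sigma(v)-h)=\sigma(v-h)$, step $j$ receives $u=\sigma(\xi\cdot x+1-jh)$ and adds $c_ju+M\ge0$ to $s$. Finish with two layers $(u,s)\mapsto(1,s)$. The output $s+(g(-1)-TM)u$ equals $g_T(\xi\cdot x)$.

The depth is $L_0+T+2$, and $\mathscr U=2(L_0-1)d+1+2(T+2)$. The parameters are the $d+5$ of Lemma 8, the $T$ numbers $c_j$, the bias $h$ and one output coefficient. Thus $\mathscr P\le d+T+7$. Both counts are within the stated bounds because $T\ge1$. □

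*Proof of Theorem 6.* Let $n=\lfloor L/(2L_0+2)\rfloor\ge1$. Since $L_0\le d$,
$$2n\le L\le4n(L_0+1)\le6dn.$$
In particular, $n^{-1/2-1/d}\le6d\,L^{-1/2-1/d}$. By Lemmas 10 and 11, some combination $F$ of $2n$ ReLU units satisfies
$$\|G-F\|_Q\le2550\,d^{7/2}\kappa_d\,\|G\|\,\frac{(\ln L)^{1/2}}{L^{1/2+1/d}}.$$
By (7), $\kappa_d$ decays faster than any exponential. Hence $C=2550\sup_{d\ge2}d^{7/2}\kappa_d$ is a finite universal constant.

Since $2n(L_0+1)\le L$, Lemma 9 realizes $F$ on $Q\supset\Omega$ with three channels, width $d$ and depth $L$. This network has $\mathscr U=3Ld$ and
$$\mathscr P\le2n(d+2)+5\le\frac{d+2}{L_0+1}L+5.\qquad\square$$

## 4. Conclusion and Future Work

The Sobolev error bound of Liu and Hou follows from three formulas: the recursion (6), the representation (9) and the approximant (11). The argument keeps the universal constant and the parameter count, and it uses one channel fewer. Two questions are left open here. Do two channels suffice in Theorem 6? Can the faster rate of [7] be reached by an equally short argument?

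## Data Availability

No data were used in this work.

## References

[1] D. X. Zhou, "Universality of deep convolutional neural networks," *Applied and Computational Harmonic Analysis*, vol. 48, no. 2, pp. 787–794, 2020.

[2] D. X. Zhou, "Theory of deep convolutional neural networks: downsampling," *Neural Networks*, vol. 124, pp. 319–327, 2020.

[3] X. Liu and J. Hou, "Error bounds for approximations using multichannel deep convolutional neural networks with downsampling," *Journal of Applied Mathematics*, vol. 2023, Article ID 8208424, 2023.

[4] J. M. Klusowski and A. R. Barron, "Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls," *IEEE Transactions on Information Theory*, vol. 64, no. 12, pp. 7649–7656, 2018.

[5] Y. Makovoz, "Random approximants and neural networks," *Journal of Approximation Theory*, vol. 85, no. 1, pp. 98–109, 1996.

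[6] G. Ballarin, L. Gonon, and L. Grigoryeva, "Statistical inference with ill-conditioned random weight neural network sieves," 2026, arXiv:2611.26410.

[7] Y. Yang, H. Feng, and D. X. Zhou, "On the rates of convergence for learning with convolutional neural networks," 2024, arXiv:2403.16459.

[8] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," 2023, arXiv:2307.15285.

[9] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, no. 3, pp. 930–945, 1993.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, 1981.

[11] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," 2021, arXiv:2101.12365.

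[12] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, "Nonlinear approximation and (deep) ReLU networks," *Constructive Approximation*, vol. 55, no. 1, pp. 127–172, 2022.

[13] J. Stier, "Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures," 2026, arXiv:2612.05557.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
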